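# Optimal Communication Complexity of Non-Convex Optimization on Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors in the size of the data set, the dimension-free communication complexity of finding a stationary point of a smooth non-convex empirical risk. Let $N$ samples be split among $M$ machines, $n$ per machine, and let $T$ be the round complexity of gradient descent. The optimal number of rounds is

$$\widetilde\Theta\Big(1+\frac{T}{\sqrt n}+\min\Big\{T,\ \frac{T^2}{n},\ \frac{T^{3/2}}{\sqrt N}\Big\}\Big).$$

A local-update method attains this rate on a uniformly random split. The lower bound holds for all randomized algorithms, any finite number of local queries, and all splits simultaneously. Thus the $\sqrt n$ saving expected from statistical similarity is real at low accuracy, but it runs out. Once $T\ge N$, gradient descent is optimal up to logarithms, even on perfectly shuffled data. The proof constructs a fixed data set, of exponential dimension, that learns the split from the path the algorithm takes. We also obtain the optimal rate under mean-squared smoothness, which is polynomially worse.

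## 1 Introduction

Suppose that $M\ge2$ machines want to solve

$$\min_{x\in\mathbb R^d}F(x):=\frac1N\sum_{i=1}^Nf_i(x),\qquad N=Mn, \tag{1.1}$$

where the losses $f_i$ are $L$-smooth and non-convex, and $F(0)-\inf F\le\Delta$. Machine $m$ stores the samples in a set $S_m$ of size $n$, and these sets partition the data. The goal is a point with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$. Distributed gradient descent finds one in $O(T)$ rounds, where $T:=\Delta L/\epsilon$.

The main theoretical case for local updates rests on second-order similarity. If every local Hessian is everywhere within $\tau$ of $\nabla^2F$, then $O(1+\Delta\tau/\epsilon)$ rounds suffice [1, 2]. Patel et al. [1] proved that this is optimal for zero-respecting algorithms, and similar assumptions underlie other analyses [3, 4, 5]. The usual reason to expect a small $\tau$ is statistical: under a random split, the Hessians at any fixed point differ by about $L/\sqrt n$, up to a logarithm of the dimension [6, 7]. This suggests that $T/\sqrt n$ rounds should suffice.

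However, the iterates depend on the split, and uniform concentration costs a factor $\sqrt d$ [8]. In the convex case, Lee et al. [9] avoid this dependence by using each stored draw for only one local update (see also [10]). Arjevani and Shamir [7] note both this restriction and the fact that lower bounds stated in terms of similarity do not cover random splits. So the question posed in [1] remains open in its most basic instance. How much communication can local updates save when a finite data set is simply shuffled and dealt out?

| Method (reference) | Split | Rounds, up to an additive constant |
|---|---|---|
| Gradient descent | any | $T$ |
| CE-LGD [1], BVR-L-SGD [2] | assumed $\tau$-similar | $T\tau/L$ |
| **Smooth samples** | | |
| Algorithm 1 (Theorem 3.1) | random | $T/\sqrt n+\min\{T,\ T^2/n,\ T^{3/2}/N^{1/2}\}$ |
| Lower bound (Theorem 3.2) | every | the same, up to $\operatorname{polylog}N$ |
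| **Mean-squared smoothness** | | |
| Algorithm 1 (Theorem 3.1) | random | $T/\sqrt n+\min\{T,\ T^2/n,\ T^{4/3}/N^{1/3}\}$ |
| Lower bound (Theorem 3.2) | every | the same, up to $\operatorname{polylog}N$ |

Table 1: Dimension-free communication complexity of (1.1), with $T=\Delta L/\epsilon$.

Our contributions are the following.

- We prove **matching upper and lower bounds** for all $M$, $n$ and $\epsilon$. To our knowledge, no lower bound above $T/\sqrt n$ was known for a random split.
- We show that **at high accuracy, local updates save at most a factor $O(\log N)$**. This remains true if the split is chosen with full knowledge of the data. In contrast, re-splitting the data during training restores the full factor $\sqrt n$.
- We give a general way to turn an **adaptive combinatorial adversary into a fixed smooth finite sum** (Proposition B.3).

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\preceq$ for inequality up to a numerical constant. The all-ones vector is $\mathbf 1$.

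## 2 The Setting and the Centralized Baseline

We treat two smoothness assumptions together, indexed by $\alpha\in\{1,\frac12\}$.

**Definition 1.** Differentiable losses $(f_i)_{i\in[N]}$ belong to $\mathcal F^\alpha(L,\Delta)$ if $F(0)-\inf F\le\Delta$ and, for all $x,y$,

- for $\alpha=1$: $\ \max_i\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$;
- for $\alpha=\frac12$: $\ \frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$.

Algorithms work in the intermittent communication model [11]. A *partition* always has $M$ parts of size $n$.

**Definition 2.** An algorithm runs for $R\ge1$ rounds. In each round, machine $m$ makes up to $K$ sequential queries $(i,x)$ with $i\in S_m$ and $x\in\mathbb R^d$, and receives $(f_i(x),\nabla f_i(x))$. A query may be any measurable function of the partition, a shared random seed, all answers from earlier rounds, and that machine's earlier answers in the current round. The output $\hat x$ may depend on the partition, the seed and all answers.

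Thus the data stay where they are, but the machines may share everything they compute. We make no span or zero-respecting assumption.

The centralized baseline is gradient descent with step size $1/L$, which needs at most $\lceil2T\rceil$ rounds with $K=n$. To describe the possible improvement, put $\beta=\alpha/(1+\alpha)$ and

$$k_\star=\min\Big\{n,\ \max\Big\{1,\ \frac{n^2}{T^2},\ \Big(\frac NT\Big)^{2\beta}\Big\}\Big\},$$

$$\Lambda(T)=\frac T{\sqrt{k_\star}}=\max\Big\{\frac T{\sqrt n},\ \min\Big\{T,\ \frac{T^2}n,\ \frac{T^{1+\beta}}{N^\beta}\Big\}\Big\}.$$

## 3 An Algorithm and Its Min-max Optimality

Algorithm 1 follows the pattern of CE-LSGD [1]. One round computes a global gradient, and in the next a single machine takes SARAH steps [12]. The rotation among machines, and the device for obtaining independent indices from a random partition, are due to Lee et al. [9]. Their method copies a sample when it is needed on another machine. Ours omits that sample and pays for the resulting bias.

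**Algorithm 1: Local SARAH on a fixed partition**

```
input: block length k, number of blocks B, step size η
x_0 = 0, t = 0, active machine m = 1, used set U = ∅
for b = 1, ..., B do
    Communicate: all machines compute v_t = ∇F(x_t)
    if |S_m \ U| < k then m = m + 1
    on machine m, repeat k times
        x_{t+1} = x_t − η v_t
        with probability |U|/N, draw i_t uniformly from U;
        otherwise draw i_t uniformly from S_m \ U and add it to U
        v_{t+1} = v_t + 1[i_t ∈ S_m] (∇f_{i_t}(x_{t+1}) − ∇f_{i_t}(x_t))
        t = t + 1
    Communicate: machine m sends x_t and |U|
output: a uniformly random point among x_0, ..., x_{kB−1}
```

**Theorem 3.1.** *Let $(f_i)\in\mathcal F^\alpha(L,\Delta)$, $T\ge1$ and $K\ge2n$, and let the partition be uniformly random. Put $k=\lfloor\min\{k_\star,T^2\}/196\rfloor$. If $k\ge1$, run Algorithm 1 with $\eta=1/(3L\sqrt k)$ and $B=\lceil6T/\sqrt k\rceil$. Otherwise run gradient descent. Then $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$ after*

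$$R\preceq1+\Lambda(T)$$

*rounds.*

The proof is in Appendix C. Our main result shows that no treatment of previously used samples can do substantially better.

**Theorem 3.2.** *There is a numerical constant $c>0$ such that the following holds for all $M\ge2$, $n,K,R\ge1$, $L,\Delta,\epsilon>0$ and $\alpha\in\{1,\frac12\}$. Suppose that*

$$\text{(a)}\quad R\le\frac{c\,\Lambda(T)}{\log^{10}(2N)}\qquad\text{or}\qquad\text{(b)}\quad\max\{R,N\}\le\frac{c\,T}{\log(2N)}.$$

*Then for every algorithm there are a dimension $d$ and losses $(f_i)\in\mathcal F^\alpha(L,\Delta)$ such that, with probability at least $1/2$ over the seed,*

$$\|\nabla F(\hat x)\|^2>2\epsilon\quad\text{for all partitions simultaneously.}$$

The proof is in Appendix B. Together, the theorems identify the min-max complexity as $1+\Lambda(T)$, up to logarithms that depend on neither $\epsilon$ nor $K$. Table 2 lists the regimes.

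| Range of $T$ | Optimal number of rounds |
|---|---|
| $T\le\max\{M,\sqrt n\}$ | $1+T/\sqrt n$ |
| $\sqrt n\le T\le n/M$ | $T^2/n$ |
| $\max\{M,n/M\}\le T\le N$ | $T^{3/2}/\sqrt N$ |
| $T\ge N$ | $T$ |

Table 2: The four regimes for smooth samples, up to logarithms. The second is empty when $M>\sqrt n$.

The obstruction comes from keeping the partition fixed. If it is redrawn before every block, $O(1+T/\sqrt n)$ rounds suffice at every accuracy (Appendix C). By part (b), re-splitting can therefore save a factor of order $\sqrt n/\log N$ in rounds.

### 3.1 How a Fixed Data Set Learns the Partition

The hard function encodes a tree, and reaching a stationary point requires reaching a leaf. At each node the algorithm must select samples from a menu, and its selection determines the next node. Samples selected without an intervening communication lie on one machine. The path therefore records information about the partition, and later menus use it to force a change of machine.

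Realizing this game with smooth losses raises two difficulties. First, the directions supplied by different samples must be strongly correlated, or their average would be too small. Yet they must eventually become orthogonal in order to label different branches. We remove their common component over $O(\log N)$ levels.

Second, a coupling that removes this component exerts a backward force, which would reveal the directions of other machines. We arrange for this force to have nonpositive coefficients on all unknown directions. A Moreau envelope over the positive cone then discards that part exactly.

Chains and random rotations are standard in lower bounds [13, 14], as is splitting a chain across machines [1, 7]. Our adversary uses the weighted majority rule [15]. The idea that answers or iterates can expose the sample that produced them comes from adaptive data analysis [16] and from overfitting constructions in convex optimization [17].

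## 4 Discussion and Open Problems

In the worst case, the similarity created by a random split is used up during optimization. Our bounds give the rate at which this happens and show that no other fixed split avoids it.

The main limitation is the dimension. The construction has a coordinate for every node of the tree, so $d$ is exponentially large. It rules out better dimension-free guarantees, but does not settle the case where $d$ is polynomial in $N$, $T$ and $K$. The first lower bounds for convex empirical risk minimization had the same feature [18], and it was later removed [19]. We do not know whether that is possible here.

It also remains open whether any logarithmic saving survives at high accuracy. Finally, our losses have Lipschitz gradients but need not have Lipschitz Hessians, and higher-order smoothness may change the answer.

## A Additional Definitions

**Definition 3 (Menu tree).** Let $k$ be a power of two. A *menu with $k$ lanes* is a family of disjoint nonempty subsets of $[N]$, called *groups*, divided into $k$ nonempty subfamilies, called *lanes*. A *choice* is a $k$-tuple of groups whose entries come from at least $k/4$ different lanes.

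A *menu tree* of depth $D\ge1$ has a menu at every node $h$ of depth less than $D$. The children of $h$ are labelled by all the choices from that menu. The number of lanes depends only on the depth. If lane $l$ of node $h$ contains $s_{h,l}$ samples, the *weight* of the tree is

$$\kappa=\max_{h,l}\ \sqrt k\,\Big(\frac N{k\,s_{h,l}}\Big)^{\alpha}\ \ge1,$$

where $k$ is the number of lanes at $h$.

**Definition 4 (Cost).** Fix a partition. An edge is *$m$-local* if every group in its label meets $S_m$. The *cost* of a path is the least number of edges that must be deleted so that each remaining segment is $m$-local for a single $m$, which may depend on the segment. The cost of a tree is the minimum over all partitions and all root-to-leaf paths.

## B Proof of the Lower Bound

### B.1 Trees of large cost

**Lemma B.1.** *Let $k\le\max\{1,n/2\}$ be a power of two, and put*

$$g=\lceil k/4\rceil,\qquad s=\max\{\tfrac32n,\ \tfrac34Nk^{-1/(2\alpha)}\},\qquad J=\lceil s/g\rceil.$$

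*There is a menu tree of depth $13J$, weight at most $24\sqrt k$ and cost at least $J/540$. Each of its menus has $1$ or $k$ lanes.*

*Proof.* Note that $s\le3N/4$ and $J\ge2$. We describe the menus along a path.

**Phase one ($J$ steps).** Offer all unspent samples as singleton groups, divided as evenly as possible into $k$ lanes. The choice at step $j$ contains at least $g$ distinct samples. Call the first $g$ of them $G_j$ and mark them as spent. Before each step at most $(J-1)g<3N/4$ samples are spent. Each lane therefore has at least $N/(8k)$ samples, and these menus have weight at most $8\sqrt k$.

**Phase two ($12J$ steps).** Each menu has one lane, consisting of some of $G_1,\dots,G_J$. Let $j_t$ be the index chosen at step $t$ of this phase, with $j_0=1$.

A *hypothesis* is a set $Z\subset[J]$ with $J/3\le|Z|\le2J/3$. It *separates* two indices if it contains exactly one of them. Each hypothesis starts with mass one, and its mass is halved after step $t$ if it separates $j_{t-1}$ from $j_t$.

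At step $t$, call $j$ *far* if the hypotheses separating it from $j_{t-1}$ carry at least a quarter of the total mass. Every hypothesis separates $j_{t-1}$ from at least $J/3$ indices, so at least $J/9$ indices are far. Offer the far indices that have been chosen fewer than $216$ times. This excludes at most $12J/216=J/18$ of them. The menu thus contains at least $Jg/18\ge Nk^{-1/(2\alpha)}/24$ samples, and its weight is at most $24\sqrt k$.

**Cost.** Fix a partition, a root-to-leaf path and a valid deletion of $q$ edges. Call $j$ *impure* if edge $j$ of phase one is deleted. Every other $G_j$ is contained in one machine, and each machine contains at most $n/g\le2J/3$ of them.

Divide $[J]$ into one class per machine and a singleton class for each impure index. Every class has size at most $2J/3$, so some union $Z$ of classes is a hypothesis. Indeed, take a class of size at least $J/3$ if there is one, and otherwise add classes until the size first reaches $J/3$.

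Each step multiplies the total mass by at most $7/8$. If $Z$ is halved $X$ times, then $2^{-X}\le2^J(7/8)^{12J}$, so $X\ge1.3J$.

Call a step of phase two *bad* if its edge is deleted or its index is impure. There are at most $216q$ bad steps. If two consecutive steps are not bad, their groups lie on the same machine and $Z$ does not separate them. Hence $X\le1+432q$. Since $J\ge2$, this gives $q\ge J/540$. $\square$

**Lemma B.2.** *If $\Lambda(T)>64$, there is a menu tree with $D\kappa\le4000T$ and cost at least $\Lambda(T)/130$. If also $T\ge N$, all its menus have one lane.*

*Proof.* Let $k_0=\max\{1,n^2/T^2,(N/T)^{2\beta}\}$, and let $k$ be the power of two in $[k_0,2k_0)$. If $T\ge N$, then $k=1$.

Suppose first that $k\le\max\{1,n/2\}$, so that $k_\star=k_0$. We have $n\le T\sqrt k$ and $N\le Tk^{1/2+1/(2\alpha)}$. In Lemma B.1 this gives $s\le\frac32T\sqrt k$ and $J\le8s/k\le12T/\sqrt k$. Stack $\lfloor12T/(J\sqrt k)\rfloor$ layers of that tree, attaching a new copy at every leaf. The cost is at least the sum of the costs of the layers. Thus $D\kappa\le13\cdot24\cdot12\,T\le4000T$, and the cost is at least $T/(90\sqrt k)\ge\Lambda(T)/130$.

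Otherwise $k_0>\max\{1,n/4\}$. Then $\Lambda(T)\le2T/\sqrt n$, so $T>32\sqrt n$ and $n^2/T^2<n/4$. It follows that $N/T\ge(N/T)^{2\beta}>n/4$, and hence $M>8$. Choose a power of two $k'\in(4n,8n]$. At each of $D=\lceil T/\sqrt n\rceil$ steps, offer all samples as singletons in $k'$ nearly equal lanes. The weight is at most $2\sqrt{k'}\le6\sqrt n$, so $D\kappa\le12T$. Every choice contains more than $n$ samples, so no edge is local. The cost is therefore $D\ge\Lambda(T)/2$. $\square$

The analytic part of the proof is the following statement. Put $P=\lceil\log_2N\rceil$ and $W=2P+2$.

**Proposition B.3.** *Consider a menu tree of depth $D$, weight $\kappa$ and cost greater than $R$. Let $\omega=1$ if all its menus have one lane, and $\omega=W$ otherwise. There is a numerical constant $C_1\ge1$ such that the conclusion of Theorem 3.2 holds whenever $T\ge C_1D\kappa W\omega^4$.*

*Proof of Theorem 3.2.* For (a), put $T'=T/(4000C_1W^5)$. For every $a\ge1$ we have $\Lambda(T/a)\ge\Lambda(T)/a^2$. For small enough $c$, it follows that $1\le R<\Lambda(T')/130$. Apply Lemma B.2 to $T'$, and then Proposition B.3.

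For (b), put $T'=T/(4000C_1W)$. For small enough $c$ we have $T'\ge N$ and $\Lambda(T')=T'>130R$. The same argument applies with $\omega=1$. $\square$

The rest of this appendix proves Proposition B.3.

### B.2 The construction

**Coordinates.** We use a finite index set $\mathcal I$, divided into consecutive *levels*. For each depth $j=0,\dots,D$ there is a *node level*, with one coordinate for each node of depth $j$. Suppose the menus at depth $j<D$ have $k$ lanes. Between node levels $j$ and $j+1$ we place, in order:

- $P+2$ *group levels*, each with a coordinate $(h,G)$ for every node $h$ of depth $j$ and every group $G$ in its menu;
- $\log_2k$ *tuple levels*, of lengths $a=2,4,\dots,k$, with a coordinate $(h,A)$ for every such $h$ and every $a$-tuple $A$ of its groups.

These are the *inner levels*, and we regard a group as a tuple of length $a=1$. There are at most $W$ inner levels between consecutive node levels, and at most $2DW$ levels in all. The coordinates $(h,\cdot)$ form the *gadget* of $h$.

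**Inner product.** On a group level, a *cell* consists of the coordinates of one lane of one node. Its Gram matrix is $I+p\mathbf 1\mathbf 1^\top$, where

$$p=1,\ \tfrac12,\ \dots,\ 2^{-P},\ 0$$

on the successive group levels. On all other levels, a cell is a single coordinate of norm one. Different cells are orthogonal.

Let $\mathcal E$ be $\mathbb R^{\mathcal I}$ with this inner product. Norms, gradients and projections refer to this inner product, whereas *coefficients* and the relation $w\ge0$ refer to the coordinate basis. Nonnegative vectors have nonnegative inner products. We write $w_t$ for the part of $w$ on level $t$, and $\Sigma_t$ for the Gram matrix of that level. In the semidefinite order, $\Sigma_t\ge I$, and consecutive group levels satisfy $\Sigma_t\le\Sigma_{t-1}\le2\Sigma_t$.

**Links.** For consecutive levels write $y=w_{t-1}$ and $v=w_t$, and define $\Psi_t(y,v)$ as follows.

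(a) If both are group levels, let $\Psi_t=v^\top\Sigma_ty$. Then $\nabla_v\Psi_t$ has coefficients $y$. On a cell of size $q$ with parameters $p>p'$,

$$\nabla_y\Psi_t=\Sigma_{t-1}^{-1}\Sigma_tv=v-\frac{(p-p')\,\mathbf 1^\top v}{1+pq}\,\mathbf 1. \tag{B.1}$$

(b) If $t$ is a tuple level, let $y_h,v_h$ be the parts of $y,v$ in the gadget of $h$. View $v_h$ as a matrix indexed by the two halves of a tuple, and let $r_h^2=\|y_h\|^2+\|v_h\|^2$. Define

$$\Psi_t=\sum_h\Big(\frac{\langle v_h,y_h\otimes y_h\rangle}{r_h}+\frac{r_h^2}2\Big),$$

where a summand is zero if $r_h=0$. Both levels have orthonormal coordinates, so

$$\nabla_{v_h}\Psi_t=\frac{y_h\otimes y_h}{r_h}+\sigma_hv_h,\qquad\nabla_{y_h}\Psi_t=\frac{(v_h+v_h^\top)y_h}{r_h}+\sigma_hy_h. \tag{B.2}$$

Here $\sigma_h=1-\langle v_h,y_h\otimes y_h\rangle/r_h^3$, which lies in $[0,1]$ when $w\ge0$.

(c) If $t$ is a node level, let $\Psi_t=\sum_{h'}v_{h'}y_{(h,A)}$, where $h'$ is the child of $h$ labelled $A$.

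(d) If $t$ is a first group level, let $\Psi_t=0$. The samples will supply this link.

Each $\nabla\Psi_t$ is $O(1)$-Lipschitz. In cases (a) and (c), $\Psi_t$ is a bilinear form of norm at most one. In case (b), the $j$th derivatives of the cubic form and of $1/r_h$ have norms $O(r_h^{3-j})$ and $O(r_h^{-1-j})$. So each summand has a bounded Hessian away from zero, and its gradient is continuous at zero.

**Coverage.** The next term rewards tuples that cover many lanes. Consider an inner level with $k$ lanes and tuple length $a$. For a vector $v$ on it, let $v_{h,l}$ be the restriction of $v_h$ to tuples with an entry in lane $l$. Define

$$V_t(v)=\sum_h\frac{\|v_h\|^2}k\sum_{l=1}^k\phi(z_{h,l}),\qquad z_{h,l}=\frac{\|v_{h,l}\|^2}{\|v_h\|^2},\qquad\phi(z)=1-(1-z)^{k/a},$$

with $z_{h,l}=0$ if $v_h=0$. On node levels put $V_t=0$.

**Lemma B.4.** *On an inner level, $\nabla V_t$ is $16$-Lipschitz. For each $v$ there are numbers $\theta_c\in[0,2]$, one for each cell $c$, such that $(\nabla V_t(v))_c=2\theta_cv_c$ and*

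$$\sum_c\theta_c\|v'_c\|^2\ge V_t(v')\quad\text{for all }v',\text{ with equality at }v'=v. \tag{B.3}$$

*Proof.* It suffices to treat one node, so we drop $h$. On $[0,1]$ the function $\phi$ is concave and satisfies

$$0\le\phi-z\phi'\le1,\qquad0\le\phi'\le k/a,\qquad z|\phi''|\le k/a.$$

Differentiation gives the stated gradient with

$$\theta_c=\frac1k\sum_l\big(\phi(z_l)-z_l\phi'(z_l)\big)+\frac1k\sum_{l\text{ met by }c}\phi'(z_l)\ \in[0,2].$$

Then (B.3) is the tangent inequality for $\phi$.

For $v\ne0$, the second derivative of $\|v\|^2\phi(z_l)$ in a direction $\xi$ equals

$$2\phi'\|\xi_l\|^2+2(\phi-z_l\phi')\|\xi\|^2+4\phi''\,\frac{(\langle v_l,\xi_l\rangle-z_l\langle v,\xi\rangle)^2}{\|v\|^2}.$$

The last term lies between $-8(k/a)(\|\xi_l\|^2+z_l\|\xi\|^2)$ and $0$. Since $\sum_l\|\xi_l\|^2\le a\|\xi\|^2$ and $\sum_lz_l\le a$, the average over $l$ lies between $-16\|\xi\|^2$ and $4\|\xi\|^2$. The gradient is continuous at zero, which completes the proof. $\square$

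**The shared part.** Set

$$\gamma=\frac1{20\omega},\qquad\Gamma=\frac3\gamma,\qquad\delta=\frac\gamma{20},\qquad\ell=C_0\omega,$$

where $C_0\ge400$ is a large numerical constant. For a small $\lambda>0$ fixed below, define

$$H(w)=w_{\rm root}+\sum_t\Psi_t(w_{t-1},w_t)+\Gamma\sum_tV_t(w_t)-\lambda\langle\mathbf 1,w\rangle,$$

$$\mathcal X=\{w\ge0:\ \|w_t\|\le1\text{ for all }t\},\qquad\Phi(x)=\max_{w\in\mathcal X}\Big\{\ell\langle x,w\rangle-\frac\ell2\|w\|^2+H(w)\Big\}.$$

Each level occurs in at most two links, so $\nabla H$ is $\ell/2$-Lipschitz when $C_0$ is large. The maximizer $w(x)$ is then unique. It is the fixed point of the $\frac12$-contraction

$$w\mapsto\Pi_{\mathcal X}\big(x+\nabla H(w)/\ell\big). \tag{B.4}$$

Hence $w(\cdot)$ is $2$-Lipschitz, and $\nabla\Phi(x)=\ell\,w(x)$ by Danskin's theorem.

**The samples.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let

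$$\psi(a,b)=ab\,\big(1-\chi(\sqrt{a^2+b^2}/\lambda)\big).$$

By scaling, the Hessian of $\psi$ is bounded by a numerical constant, and $\nabla\psi$ is within $O(\lambda)$ of the gradient of $ab$.

Suppose sample $i$ belongs to group $G$ in lane $l$ of node $h$. Let $e_{h,i}$ be the basis vector of $(h,G)$ on the first group level, which has norm $\sqrt2$, and put $\kappa_i(h)=N/(\sqrt k\,s_{h,l})$. If $i$ is not on the menu of $h$, put $\kappa_i(h)=0$ and $e_{h,i}=0$. Writing $x[h]$ for the coordinate of node $h$, define

$$b_i(x)=\sum_h\kappa_i(h)\,\psi\big(x[h],\langle x,e_{h,i}\rangle\big),\qquad f^0_i(x)=\frac\ell2\|x\|^2-\Phi(x)-b_i(x).$$

Let $\bar b$ and $F^0$ be their averages over $i$.

Terms with different $h$ act on orthogonal subspaces. For $\alpha=1$ we have $\kappa_i(h)\le\kappa$. For $\alpha=\frac12$ we have $\frac1N\sum_i\kappa_i(h)^2=\sum_lN/(ks_{h,l})\le\kappa^2$. So $(b_i)$ satisfies the smoothness condition of Definition 1 with constant $O(\kappa)$.

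Put $u_h=\frac1N\sum_i\kappa_i(h)e_{h,i}$ and $Q(x)=\sum_hx[h]\langle x,u_h\rangle$. On each lane, $\sqrt k\,u_h$ is a convex combination of basis vectors with Gram matrix $I+\mathbf 1\mathbf 1^\top$. Therefore

$$1/k\le\|u_{h,l}\|^2\le2/k. \tag{B.5}$$

In particular $\|u_h\|\le\sqrt2$. This gives $\|\nabla Q(x)\|\le\sqrt2\|x\|$ and $\|(\nabla Q(x))_t\|\le\sqrt2\max_{t'}\|x_{t'}\|$. Since $|\psi(a,b)|\le|ab|$, Cauchy–Schwarz over the lanes also gives $|\bar b(x)|\le\|x\|^2$.

We now choose $\lambda$ so small that $\lambda\|\mathbf 1\|\le\delta$ and $\|\nabla\bar b-\nabla Q\|\le\delta$ everywhere.

Finally, $F^0(0)\le0$. With $w=w(x)$ we have

$$F^0(x)=\frac\ell2\|x-w\|^2-H(w)-\bar b(x)\ \ge\ -H(w)-2\|w\|^2\ \ge\ -O(\omega DW). \tag{B.6}$$

### B.3 Stationary points reach the leaves

**Lemma B.5.** *If $\|\nabla F^0(x)\|\le\delta$, then every level of $w=w(x)$ has norm one.*

*Proof.* Since $\nabla F^0(x)=\ell(x-w)-\nabla\bar b(x)$, we have $\|\ell(x-w)-\nabla Q(x)\|\le2\delta$. Thus $\mu=\max_t\|x_t-w_t\|$ satisfies $\ell\mu\le\sqrt2(1+\mu)+2\delta$, which gives $\mu\le2/\ell\le2\delta$. On each level, $\ell(x-w)$ is therefore within $5\delta$ of $\nabla Q(w)$.

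Let $\varphi$ be the gradient of $w_{\rm root}+Q+\sum_t\Psi_t$ at $w$. The formulas for the links give $\|\varphi_t\|\le5$. Apply the KKT conditions for the maximum defining $\Phi$. They give an error $\varepsilon_t$ with $\|\varepsilon_t\|\le6\delta$ and a multiplier $\nu_t\ge0$, which vanishes unless $\|w_t\|=1$, such that

$$\langle\varphi_t+\Gamma\nabla V_t(w_t)+\varepsilon_t,\ \xi\rangle\le\nu_t\langle w_t,\xi\rangle\quad\text{for all }\xi\ge0, \tag{B.7}$$

with equality at $\xi=w_t$.

We isolate the *push* $\pi\ge0$ on level $t$ from the preceding level $y=w_{t-1}$:

- on the root level, $\pi$ is the basis vector;
- on a first group level, $\pi=\sum_hy[h]u_h$;
- in cases (a) and (c), $\pi=\nabla_v\Psi_t$;
- in case (b), $\pi_h=y_h\otimes y_h/r_h$.

Every other contribution to $\varphi_t$ has nonnegative inner product with all $\xi\ge0$. For the backward force (B.1), this holds because the bilinear form has nonnegative entries. The remaining contributions have nonnegative coefficients. Hence

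$$\langle\varphi_t,\xi\rangle\ge\langle\pi,\xi\rangle\quad\text{for all }\xi\ge0. \tag{B.8}$$

We prove by induction that $\|w_t\|=1$ on every level, and that $V_t(w_t)\ge0.6-2j\gamma$ on the $j$th inner level after a node level. When $\omega=W$, this bound is at least $1/2$. When $\omega=1$, all menus have one lane and $V_t(w_t)=\|w_t\|^2=1$. In both cases the induction hypothesis gives $V_t(w_t)\ge1/2$ on the inner levels already treated.

**Node levels.** At the root, $\|\pi\|=1$. At any other node level, the preceding level has $a=k$. So $V_{t-1}(y)\ge1/2$ is the mean fraction of lanes met by a tuple drawn with probabilities $y_{(h,A)}^2$. Tuples meeting at least $k/4$ lanes then have probability at least $1/4$, which means $\|\pi\|\ge1/2>6\delta$. Taking $\xi=\pi$ in (B.7) and (B.8) gives $\nu_t>0$. Hence $\|w_t\|=1$.

**Inner levels.** Let $\vartheta=0.6$ on a first group level, and $\vartheta=V_{t-1}(y)$ otherwise. We claim that there is a unit vector $v^*$ on level $t$ such that

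$$V_t(v^*)\ge\vartheta,\qquad\|\pi_{\mathcal B}\|\ge\|v^*_{\mathcal B}\|^2/\sqrt2\quad\text{for every set }\mathcal B\text{ of cells}. \tag{B.9}$$

On a first group level, take $\|v^*_{h,l}\|^2=y[h]^2/k$. Then $V_t(v^*)=1-(1-1/k)^k\ge0.6$, and (B.5) gives the second inequality.

In case (a), give $v^*$ the same cell norms as $y$, and use $\Sigma_{t-1}\le2\Sigma_t$.

In case (b), take $v_h^*=y_h\otimes y_h/\|y_h\|$, or zero if $y_h=0$. This squares each $1-z_{h,l}$ while $a$ doubles, so $V_t(v^*)=V_{t-1}(y)$. Moreover,

$$\|\pi_{\mathcal B}\|^2=\sum_h\frac{\|y_h\|^2\|v^*_{h,\mathcal B}\|^2}{r_h^2}\ge\sum_h\frac{\|v^*_{h,\mathcal B}\|^4}{r_h^2}\ge\frac{\|v^*_{\mathcal B}\|^4}{\sum_hr_h^2}\ge\frac{\|v^*_{\mathcal B}\|^4}2.$$

This proves (B.9).

Let $\theta_c$ be the numbers from Lemma B.4 at $w_t$, and put $\mathcal B=\{c:\theta_c\ge\vartheta-\gamma\}$. By (B.3),

$$\vartheta\le\sum_c\theta_c\|v_c^*\|^2\le\vartheta-\gamma+2\|v^*_{\mathcal B}\|^2.$$

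Thus $\|\pi_{\mathcal B}\|\ge\gamma/(2\sqrt2)>6\delta$. Taking $\xi=\pi_{\mathcal B}$ in (B.7) and (B.8) gives

$$\big(\nu_t-2\Gamma(\vartheta-\gamma)\big)\langle w_t,\pi_{\mathcal B}\rangle\ \ge\ \|\pi_{\mathcal B}\|^2-6\delta\|\pi_{\mathcal B}\|\ >\ 0.$$

The inner product is nonnegative, so $\nu_t>2\Gamma(\vartheta-\gamma)>0$ and $\|w_t\|=1$. The equality case of (B.7) gives $\nu_t\le6+2\Gamma V_t(w_t)$. Therefore

$$V_t(w_t)\ge\vartheta-\gamma-3/\Gamma=\vartheta-2\gamma,$$

which completes the induction. $\square$

### B.4 What a machine can discover

Fix a partition. Call $\mathcal J\subset\mathcal I$ *closed* if the following conditions hold.

1. It contains the root.
2. It contains either all or none of the copies of $(h,G)$ on the group levels. If it contains them, it also contains node $h$.
3. A tuple coordinate $(h,A)$ belongs to $\mathcal J$ exactly when $(h,G)\in\mathcal J$ for all entries $G$ of $A$. The same holds for the child of $h$ labelled $A$, if there is one.

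A closed set is *$m$-closed* if it also contains $(h,G)$ whenever $h\in\mathcal J$ and $G$ is a group in the menu of $h$ that meets $S_m$. Let $\mathcal E_{\mathcal J}$ be the span of the basis vectors in $\mathcal J$, and let $\Pi_{\mathcal J}$ be the orthogonal projection onto it.

**Lemma B.6.** *Let $\mathcal J$ be closed, and suppose $\|x-\Pi_{\mathcal J}x\|\le\lambda/\ell$. Then $w(x)\in\mathcal E_{\mathcal J}$. If $\mathcal J$ is $m$-closed and $i\in S_m$, then also*

$$(\Phi+b_i)(x)=(\Phi+b_i)(\Pi_{\mathcal J}x).$$

*Proof.* We first show that $\Pi_{\mathcal X}$ sends nonpositive coefficients to zero. On each level it is the projection onto the nonnegative cone, followed by a scaling. On a cell with Gram matrix $I+p\mathbf 1\mathbf 1^\top$, the cone projection of $u$ is

$$w=(u-\theta\mathbf 1)_+,\qquad\text{where }\theta=p\,\mathbf 1^\top(w-u).$$

If $\theta<0$, then $w>u$ in every coefficient, which contradicts the formula for $\theta$. So $\theta\ge0$ and $w\le u_+$.

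Now let $w\in\mathcal X\cap\mathcal E_{\mathcal J}$. Outside $\mathcal J$, the backward force (B.1) has nonpositive coefficients. The other link gradients vanish there by closedness and (B.2), and each $\nabla V_t$ vanishes there by Lemma B.4. So the coefficients of $\nabla H(w)$ outside $\mathcal J$ are at most $-\lambda$.

Outside $\mathcal J$, the coefficients of $x$ equal those of $x-\Pi_{\mathcal J}x$. They are at most $\lambda/\ell$, because $\Sigma_t\ge I$. Thus the contraction (B.4) maps $\mathcal X\cap\mathcal E_{\mathcal J}$ into itself, and its fixed point lies there.

The same applies to $\Pi_{\mathcal J}x$. The objectives defining $\Phi(x)$ and $\Phi(\Pi_{\mathcal J}x)$ agree on $\mathcal E_{\mathcal J}$, so these two values are equal.

Finally, consider the term of $b_i$ belonging to $h$. If $h\in\mathcal J$, both of its arguments are inner products with vectors in $\mathcal E_{\mathcal J}$, so projection leaves it unchanged. If $h\notin\mathcal J$, its whole gadget lies outside $\mathcal J$, and both vectors are orthogonal to $\mathcal E_{\mathcal J}$. The pair of arguments then has norm at most $\sqrt3\lambda/\ell\le\lambda$. So the term vanishes at both $x$ and $\Pi_{\mathcal J}x$. $\square$

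Put $\mathcal J_0=\{\text{root}\}$. For $r\ge1$, let $\mathcal J_{r,m}$ be the smallest $m$-closed set containing $\mathcal J_{r-1}$. Let $\mathcal J_r$ consist of the root, together with the whole gadget and all the children of every node in $\bigcup_m\mathcal J_{r,m}$. Then $\mathcal J_r$ is closed, and

$$\mathcal J_{r-1}\subset\mathcal J_{r,m}\subset\mathcal J_r.$$

The set $\mathcal J_{r-1}$ contains each gadget either entirely or not at all. So every node of $\mathcal J_{r,m}$ is reached from a node of $\mathcal J_{r-1}$ along $m$-local edges. By induction, the path to any non-root node of $\mathcal J_r$ has a valid deletion of at most $r$ edges that includes its last edge. Since the tree has cost greater than $R$,

$$\mathcal J_R\text{ contains no leaf.} \tag{B.10}$$

### B.5 Proof of Proposition B.3

For a linear isometry $O:\mathcal E\to\mathbb R^d$ and a radius $\rho\ge1$, define

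$$\tilde f_i(x)=\frac\ell2\|x\|^2-\chi(\|x\|/\rho)\,(\Phi+b_i)(O^*x),\qquad\tilde F=\frac1N\sum_i\tilde f_i.$$

**Membership in the class.** The gradient of $\Phi$ is bounded. For large $\rho$ we therefore have $|\Phi|\le\rho^2$ and $\|\nabla\Phi\|\le\rho$ on the ball of radius $2\rho$. Both $b_i$ and $\nabla b_i$ vanish at zero. So on this ball $|b_i|\preceq\kappa\rho^2$ and $\|\nabla b_i\|\preceq\kappa\rho$, in maximum over $i$ if $\alpha=1$ and in root mean square if $\alpha=\frac12$.

The first two derivatives of the cutoff are $O(1/\rho)$ and $O(1/\rho^2)$. By the product rule, $(\tilde f_i)$ satisfies the smoothness condition with a constant $L_0\preceq\ell+\kappa\preceq\omega\kappa$.

Also $\tilde F(0)\le0$ and $\tilde F(x)\ge\chi(\|x\|/\rho)F^0(O^*x)$. By (B.6), the initial gap is at most some $\Delta_0\preceq\omega DW$.

**Gradient norm.** Suppose $\|x\|\ge\rho$. The bounds on $\Phi$ and $\bar b$ show that the subtracted term of $\tilde F$ has gradient $O(\rho)$, with a constant independent of $C_0$. So $\|\nabla\tilde F(x)\|>\delta$ when $C_0$ is large. If $\|x\|<\rho$, then $O^*\nabla\tilde F(x)=\nabla F^0(O^*x)$. Combining Lemmas B.5 and B.6 with (B.10) gives

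$$\|\nabla\tilde F(x)\|>\delta\quad\text{whenever}\quad\|x\|\ge\rho\ \text{ or }\ \|(I-\Pi_{\mathcal J_R})O^*x\|\le\lambda/\ell. \tag{B.11}$$

**Random rotation.** Draw $O$ uniformly, and fix the partition and the seed. Define an *ideal run*, in which machine $m$ in round $r$ is answered using the formula for $\tilde f_i$ with $O^*$ replaced by $\Pi_{\mathcal J_{r,m}}O^*$. These answers depend on $O$ only through its restriction to $\mathcal E_{\mathcal J_{r,m}}$. By the nesting of the sets, the same is true of that machine's queries in that round. The ideal output depends only on the restriction of $O$ to $\mathcal E_{\mathcal J_R}$.

Let $x$ be one of these queries or the output, and let $\mathcal J$ be the corresponding set. Condition on the restriction of $O$ to $\mathcal E_{\mathcal J}$. Then $x$ is fixed, and $O$ sends each unit vector orthogonal to $\mathcal E_{\mathcal J}$ to a uniform unit vector in a space of dimension at least $d-|\mathcal I|$. Markov's inequality gives

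$$\Pr\Big[\|x\|\le2\rho\ \text{ and }\ \|(I-\Pi_{\mathcal J})O^*x\|\ge\frac\lambda\ell\Big]\le\frac{4\rho^2\ell^2|\mathcal I|}{\lambda^2(d-|\mathcal I|)}.$$

There are at most $M^N$ partitions, and at most $MKR+1$ vectors for each. For large $d$, with probability at least $1/2$ none of these events occurs.

In that case the ideal and true losses agree in a neighborhood of every query. This follows from Lemma B.6 when $\|x\|\le2\rho$, and from the cutoff otherwise. By induction over the queries, the true run equals the ideal run. By (B.11), its output has gradient norm greater than $\delta$ for every partition. Averaging gives a fixed $O$ for which this holds with probability at least $1/2$ over the seed.

**Scaling.** Put

$$f_i(x)=\frac\Delta{\Delta_0}\,\tilde f_i\Big(\sqrt{\frac{L\Delta_0}{L_0\Delta}}\;x\Big).$$

Then $(f_i)\in\mathcal F^\alpha(L,\Delta)$. An algorithm for $(f_i)$ induces one for $(\tilde f_i)$, and we apply the preceding argument to the induced algorithm. On the event above,

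$$\|\nabla F(\hat x)\|^2>\frac{\Delta L\,\delta^2}{\Delta_0L_0}.$$

Since $\Delta_0L_0/\delta^2\preceq D\kappa W\omega^4$, the right side is at least $2\epsilon$ when $C_1$ is large enough. $\square$

## C Proof of Theorem 3.1

If $k=0$, then $\min\{k_\star,T^2\}<196$. So $T\le14\max\{\Lambda(T),1\}$, and gradient descent suffices. Assume now that $k\ge1$. The algorithm uses $2B\preceq1+\Lambda(T)$ rounds and at most $2n$ queries per machine in each round.

**The number of used samples.** Since $\sqrt k\le T$, we have $kB\le7T\sqrt k$. We claim that the algorithm never runs out of machines, and that at every step

$$\big(|U\setminus S_m|/N\big)^\alpha\le1/\sqrt k. \tag{C.1}$$

If $k_\star\le n^2/T^2$, then $kB\le n$. The first machine stays active throughout, and $U\setminus S_m$ is empty.

Otherwise $k_\star\le(N/T)^{2\beta}$, so $k\le(N/(14T))^{2\beta}$. Hence

$$k\,(2kB/N)^{2\alpha}\le k^{1+\alpha}(14T/N)^{2\alpha}\le1.$$

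Since $|U|\le kB$, this gives (C.1). It also gives $B\le N/(2k)$. Each machine serves at least $\lfloor n/k\rfloor\ge n/(2k)$ blocks before it is replaced, so $M$ machines suffice.

**The estimation error.** Condition on $i_0,\dots,i_{t-1}$, but not on the partition. This history determines $U$, the active machine, the owner of each used sample, $v_t$ and $x_{t+1}$. By the symmetry of the random partition, a fresh draw is uniform on $[N]\setminus U$. Therefore $i_t$ is conditionally uniform on $[N]$.

Let $e_t=v_t-\nabla F(x_t)$, which is zero at the start of each block. Within a block, $e_{t+1}=e_t+\xi_t-\zeta_t$. Here $\xi_t$ is a martingale difference with $\mathbb E\|\xi_t\|^2\le L^2\eta^2\,\mathbb E\|v_t\|^2$, and

$$\zeta_t=\frac1N\sum_{i\in U\setminus S_m}\big(\nabla f_i(x_{t+1})-\nabla f_i(x_t)\big).$$

Use the triangle inequality if $\alpha=1$, and Cauchy–Schwarz if $\alpha=\frac12$. Together with (C.1), this gives

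$$\|\zeta_t\|\le\big(|U\setminus S_m|/N\big)^\alpha L\eta\|v_t\|\le L\eta\|v_t\|/\sqrt k.$$

With sums taken over the $k$ steps of the block containing $t$, it follows that

$$\mathbb E\|e_t\|^2\le2\sum_j\mathbb E\|\xi_j\|^2+2k\sum_j\mathbb E\|\zeta_j\|^2\le4L^2\eta^2\sum_j\mathbb E\|v_j\|^2.$$

Summing over all $t<kB$ and using $\eta=1/(3L\sqrt k)$, we obtain

$$\sum_t\mathbb E\|e_t\|^2\le\frac49\sum_t\mathbb E\|v_t\|^2. \tag{C.2}$$

**Descent.** Since $F$ is $L$-smooth,

$$F(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2-\frac\eta2(1-L\eta)\|v_t\|^2+\frac\eta2\|e_t\|^2.$$

We have $1-L\eta\ge2/3$, so by (C.2) the error terms are absorbed when we sum over $t$. Therefore

$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{2\Delta}{\eta kB}=\frac{6\Delta L}{\sqrt k\,B}\le\epsilon.\qquad\square$$

**Remark (re-splitting).** Suppose the partition is redrawn independently before each block. Take $k=n$, with $\eta$ and $B$ given by the same formulas, and start every block with $m=1$ and $U=\emptyset$. Then $U\setminus S_m$ is always empty, so (C.1) holds. The same proof gives $R\le2\lceil6T/\sqrt n\rceil$.
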